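# The iterated-logarithm price of treating paired p-values symmetrically in false discovery rate control

Claude

*Autonomous unpublished manuscript*

## Abstract

The paired multiple testing setting of Sarkar and Tang (2022) is considered. Here $d$ hypotheses are tested with two independent vectors of $p$-values, one positively regression dependent and the other arbitrarily dependent. Existing methods for this setting must be told which vector is which. We determine the cost of withholding that information. The Benjamini–Hochberg method applied to Fisher's combined $p$-values controls the false discovery rate in finite samples once its level is divided by an explicit factor asymptotic to $\log\log d$, in place of the usual $\log d$. Over all monotone combination rules, the smallest possible factor is asymptotic to $(\log\log d)/(2\log 2)$, and an explicit rule attains it. For detecting signals of unknown sparsity, no monotone method of any form improves on this rule asymptotically by more than a factor $1/(1-\alpha)$, where $\alpha$ is the target level. The results extend to $K$ independent $p$-values per null hypothesis, when one unidentified vector is positively regression dependent and independent of the rest. The constant $2\log 2$ then becomes the mean reciprocal of a sum of $K$ independent uniform variables.

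## 1. Introduction

Variable selection with control of the false discovery rate (FDR) is difficult mainly because the test statistics are dependent. One remedy is to obtain two independent sets of statistics for the same hypotheses, of which at least one has a tractable dependence structure.

Consider the linear model $Y=X\beta+\varepsilon$, where $X\in\mathbb R^{n\times d}$ has rank $d\le n/2$ and $\varepsilon\sim\mathcal N_n(0,\tau^2I)$, with hypotheses $H_j:\beta_j=0$. Let $\Sigma=X'X$. Let $\tilde X$ be a knockoff copy of $X$ (Barber and Candès, 2015), so that $\tilde X'\tilde X=\Sigma$ and $\tilde X'X=\Sigma-D$, with $D$ diagonal and both $D$ and $2\Sigma-D$ positive definite. Sarkar and Tang (2022) observed that

$$\hat\beta_1=(2\Sigma-D)^{-1}(X+\tilde X)'Y\quad\text{and}\quad\hat\beta_2=D^{-1}(X-\tilde X)'Y\tag{1}$$

are independent unbiased estimators of $\beta$, and that $\hat\beta_2$ has independent coordinates. From this they abstracted a paired setting, in which one vector of $p$-values is well behaved and the other has arbitrary dependence.

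Write $\mathrm{FDR}=\mathbb E\{V/\max(R,1)\}$, where $V$ of the $R$ rejections are false, and let $\pi_0$ be the proportion of true nulls. Given statistics with ordered values $T_{(1)}\le\dots\le T_{(d)}$, the method of Benjamini and Hochberg (1995), or BH method, at level $a$ rejects the hypotheses with the $R$ smallest values. Here $R=\max\{r:T_{(r)}\le ar/d\}$, with $\max\emptyset=0$.

A vector $P$ of $p$-values is positively regression dependent on the nulls (PRDS) if $\mathbb P(P\in B\mid P_j\le t)$ is nondecreasing in $t$ for every increasing set $B$ and every null $j$. Under this condition the BH method has FDR at most $\pi_0a$. Under arbitrary dependence its level must be divided by $\sum_{r\le d}1/r\sim\log d$ (Benjamini and Yekutieli, 2001; Guo and Rao, 2008). Even correlated two-sided Gaussian tests can violate the nominal level (Dobriban, 2026; Lei, 2026).

The Bonferroni–BH method of Sarkar and Tang screens with the arbitrarily dependent vector and tests with the PRDS one. Biswas and Ramdas (2026) recognized it as a case of the e-value weighted BH method of Ignatiadis, Wang and Ramdas (2024), and proposed smoother weights. All these methods give the two vectors different roles, and their guarantees depend on assigning the roles correctly.

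The customary way to treat two independent $p$-values for one hypothesis is symmetric, for instance by Fisher's rule. Benjamini and Heller (2008) and Bogomolov (2023) justify the BH method for such combined $p$-values under positive dependence within every vector. If one vector is arbitrarily dependent, the available remedy is again the factor $\log d$.

This motivates our question: what does it cost to treat the two vectors symmetrically? A symmetric method that is valid in the paired setting is valid whichever vector is the PRDS one. We therefore ask for the cost of not knowing which vector to trust. The answer is a factor of order $\log\log d$, and we find its constant. Proofs are in the Supplementary Material.

## 2. Proposed methods

We allow $K\ge2$ vectors $P^{(1)},\dots,P^{(K)}$ and write $P_j=(P_j^{(1)},\dots,P_j^{(K)})$. Let $\mathcal M_k$ be the class of joint laws satisfying the following conditions.

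* **(A)** For each true null $j$, $P_j$ is uniform on $[0,1]^K$.
* **(B)** The vector $P^{(k)}$ is PRDS and is independent of the other $K-1$ vectors taken together.

Put $\mathcal M=\mathcal M_1\cup\dots\cup\mathcal M_K$. For $K=2$, this says that the two vectors are independent, have uniform null marginals, and at least one of them is PRDS.

A *combination rule* is a Borel, coordinatewise nondecreasing function $T:[0,1]^K\to[0,1]$ that maps the uniform law to the uniform law. For independent uniform variables $U_1,U_2,\dots$, define

$$m_K=\mathbb E\left(\frac1{U_1+\dots+U_K}\right),\qquad\text{so that } m_2=2\log2 .$$

Limits are taken as $d\to\infty$, with $K$ and $\alpha\in(0,1)$ fixed.

### 2.1 Case I: Fisher's rule

Let $Q(s)=\mathbb P(\chi^2_{2K}>2s)$, and let $s(t)$ solve $Q(s)=t$.

*Method 1.* Adjusted Fisher–BH.

* Step 1. Compute Fisher's $p$-values $Q(-\sum_k\log P_j^{(k)})$, for $j=1,\dots,d$.
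* Step 2. Compute $M=1+s(\alpha/d)-s(\alpha)-\log d$.
* Step 3. Apply the BH method to these $p$-values at level $\alpha/M$.

**Theorem 1.** (i) *Method 1 controls the FDR at $\pi_0\alpha$ under $\mathcal M$, for every $d$.*

(ii) *We have $M\sim(K-1)\log\log d$, and this is asymptotically sharp for Fisher's rule. For fixed $b>0$, the supremum over $\mathcal M$ of the FDR of the BH method on Fisher's $p$-values at level $b/\log\log d$ tends to $\min\{1,(K-1)b\}$.*

### 2.2 Case II: an asymptotically optimal rule

Fix $c\ge K-1$ and define

$$T_0(p)=\Big(\prod_{k=1}^Kp_k\Big)\Big[\max\big\{c,\,-\log\min_kp_k\big\}\Big]^{K-1},$$

with $T_0(p)=0$ if some $p_k=0$. Let $F_0$ be the distribution function of $T_0$ under the uniform law, and put $T^*=F_0\circ T_0$.

*Method 2.* Penalized product BH.

* Step 1. Put $\ell=c+2\log(d/\alpha)$, and let $\bar P_j$ have coordinates $\max(P_j^{(k)},e^{-\ell})$.
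* Step 2. Compute $L=(1+1/\ell)^{K-1}+(K-1)\log(\ell/c)$.
* Step 3. Apply the BH method to $T_0(\bar P_1),\dots,T_0(\bar P_d)$ at level $\alpha/L$.

**Theorem 2.** (i) *Method 2 controls the FDR at $\pi_0\alpha$ under $\mathcal M$, for every $d$.*

(ii) *The function $T^*$ is a combination rule. For each $\delta\in(0,1)$ and all large $d$, the BH method on the $T^*(P_j)$ at level*

$$(1-\delta)\frac{m_K\,\alpha}{\log\log d}$$

*controls the FDR at $\pi_0\alpha$ under $\mathcal M$, and Method 2 makes all of its rejections.*

*Remark 1.* (i) The FDR guarantees persist if the coordinates of each null $P_j$ are independent and stochastically larger than uniform. This is because the integrand in Lemma S1 below is nonincreasing.

(ii) Asymptotically, $T^*$ permits a level $(K-1)m_K$ times that permitted by Fisher's rule. This ratio is about $1.39$ for $K=2$. It exceeds $2(K-1)/K$ in general, by Jensen's inequality.

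(iii) For each fixed $K$, a single well-behaved vector is enough to reduce $\log d$ to order $\log\log d$, and it need not be identified.

## 3. Optimality

The constant in Theorem 2 cannot be improved by any combination rule, even one that is asymmetric or depends on $d$.

**Theorem 3.** *Let $T_d$ be combination rules, and consider the BH method on the $T_d(P_j)$ at level $a_d\in(0,1)$.*

(i) *If its FDR is at most $\alpha$ for every law in $\mathcal M$ with all nulls true, then $\limsup a_d\log\log d\le m_K\alpha$.*

(ii) *Suppose this is required only when the $K$ vectors are mutually independent and all but one have independent coordinates. Then $\limsup a_d\log\log d\le2K\log(2K)\,\alpha$.*

We next go beyond methods of BH form. Call a nonrandomized method *monotone* if, whenever it makes a rejection, it still makes one after any of the $Kd$ $p$-values are decreased. This class includes both methods of Sarkar and Tang, as well as Methods 1 and 2.

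To compare such methods, let $\psi(\epsilon,p)$ be the probability of at least one rejection when $P_1,\dots,P_d$ are independent with law

$$(1-\epsilon)\,\mathrm{Unif}[0,1]^K+\epsilon\,\delta_p .\tag{2}$$

Thus a fraction $\epsilon$ of the hypotheses are signals with $p$-values $p$. For fixed $\gamma\in(\alpha,1)$, define the *effective level* at sparsity $\epsilon$ by

$$\lambda(\epsilon)=\epsilon^{-1}\,\mathrm{vol}\{p\in[0,1]^K:\psi(\epsilon,p)>\gamma\}.$$

The name reflects that the BH method at level $a$, with any combination rule, has $\lambda(\epsilon)\ge\{1-o(1)\}a$ when $\epsilon d\to\infty$. Let $\lambda_*$ be the infimum of $\lambda(\epsilon)$ over $(\log d)/d\le\epsilon\le1/\log d$.

**Theorem 4.** *For each $\delta>0$ there is an $\epsilon_0>0$, depending only on $K,\alpha,\gamma,\delta$, with the following property. For every $d$, every monotone method with FDR at most $\alpha$ under $\mathcal M$ satisfies*

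$$\int_0^{\epsilon_0}\frac{\lambda(\epsilon)}{\epsilon\log(1/\epsilon)}\,d\epsilon\le\frac{m_K\alpha}{\gamma-\alpha}+\delta.\tag{3}$$

*Consequently, every sequence of such methods has $\limsup\lambda_*\log\log d\le m_K\alpha/(\gamma-\alpha)$. Method 2 has $\liminf\lambda_*\log\log d\ge m_K\alpha$.*

*Remark 2.* (i) As $\gamma\uparrow1$, the ratio of the last two bounds tends to $1/(1-\alpha)$.

(ii) The iterated logarithm is the cost of covering all sparsity levels at once. The constraint (3) does not involve $d$, but its weight has total mass asymptotic to $\log\log d$ over the range defining $\lambda_*$.

(iii) In the unfavourable laws that we construct, the well-behaved vector has independent coordinates. Strengthening PRDS to independence would therefore change none of the bounds.

(iv) For $K\ge3$, the laws behind Theorems 1(ii), 3(i) and 4 couple the other $K-1$ vectors across different hypotheses, as $\mathcal M$ permits. For mutually independent vectors and $K\ge3$, our only lower bound is Theorem 3(ii), which gives the order but not the constant.

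## 4. Knockoff-assisted variable selection and numerical values

Let $P^{(1)}$ and $P^{(2)}$ be the two-sided $p$-values from the estimators in (1). If $\tau$ is known, their law is in $\mathcal M_2$, so Methods 1 and 2 control the FDR at $\pi_0\alpha$ for every design. The Bonferroni–BH method can select variable $j$ only if $P_j^{(2)}\le\sqrt\alpha$. Method 1 selects it whenever either $p$-value is at most $\exp[-s\{\alpha/(Md)\}]$. This matters when $D$ is forced to be small and $\hat\beta_2$ carries little information (Li and Fithian, 2021).

If $\tau$ is unknown and $n\ge2d+2$, split the residual space of $(X,\tilde X)$ into two fixed, nonzero, orthogonal subspaces. Studentize $\hat\beta_k$ with the variance estimate $\hat\tau_k^2$ from the $k$th subspace, on $\nu_k$ degrees of freedom. The two vectors of $p$-values are then independent. Given that a null $t$ statistic in the second vector has absolute value $q$, $\hat\tau_2^2$ is distributed as $\tau^2\chi^2_{\nu_2+1}/(\nu_2+q^2)$, which is stochastically decreasing in $q$. The other $p$-values in that vector increase with $\hat\tau_2$ and have independent numerators. Hence $P^{(2)}$ is PRDS, and the guarantees hold again.

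The split is needed because a shared estimate $\hat\tau$ violates (A). This also affects Theorem 1 of Sarkar and Tang, as stated in their arXiv text for a shared estimate. Take $d=1$ and $\beta_1=0$, and let $g(\hat\tau)=\mathbb P(P_1^{(1)}\le\sqrt\alpha\mid\hat\tau)$. The Bonferroni–BH method then has FDR $\mathbb E\{g(\hat\tau)^2\}>[\mathbb E\{g(\hat\tau)\}]^2=\alpha$. With split estimates their bound holds, by Lemma S1.

The table compares the correction in Method 1 with that of Benjamini and Yekutieli, for $K=2$ and $\alpha=0.05$. The entries are evaluations of the formulas.

| $d$ | $10^2$ | $10^3$ | $10^4$ | $10^6$ | $10^8$ |
|---|---|---|---|---|---|
| $M$ | 1.65 | 1.86 | 2.02 | 2.29 | 2.50 |
| $\sum_{r\le d}1/r$ | 5.19 | 7.49 | 9.79 | 14.39 | 19.00 |

The advantage of Method 2 is asymptotic. At $d=10^6$ and $c=3$, its first-order counterpart of $M$ is $L/m_2\approx2.5$, so Method 1 is the natural choice in practice.

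## 5. Concluding Remarks

For the BH method on combined $p$-values, knowing which vector is PRDS removes the need for a correction, and knowing nothing calls for $\log d$. This article shows that knowing only that some vector is PRDS, and independent of the rest, calls for $\{1+o(1)\}(\log\log d)/m_K$.

The constant has a geometric source. Lemma S3 implies that, for every Borel set $E\subset(0,\infty)^K$ with projections $E_1,\dots,E_K$ onto the coordinate hyperplanes,

$$\int_E\frac{du}{u_1+\dots+u_K}\le\frac{m_K}K\sum_{k=1}^K\mathrm{vol}_{K-1}(E_k).$$

Equality holds for cubes with a vertex at the origin. This is a weighted relative of the inequality of Loomis and Whitney (1949). In the coordinates $u_k=-\log p_k$, Fisher's rule multiplies $\prod p_k$ by a penalty whose sublevel sets are simplices, whereas Method 2 uses cubes.

Our lower bounds do not cover nonmonotone methods, such as those that normalize weights by their observed sum. They also do not apply within the Gaussian submodel of Section 4, where a smaller correction may suffice. We do not know whether the factor $1/(1-\alpha)$ in Remark 2(i) can be removed.

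## Supplementary Material

When an index $k$ is fixed, we write $p=(x,y)$, with $y=p_k$ and $x$ the other coordinates. We write $P_j^{(-k)}$ for the corresponding part of $P_j$. For $u\in[0,\infty)^m$, let $|u|=\sum_iu_i$.

### S1. Two tools

The first lemma adapts the conditioning argument of Ignatiadis, Wang and Ramdas (2024).

**Lemma S1.** *Let $T$ be a nondecreasing Borel function on $[0,1]^K$, and put $\kappa(x,t)=\sup\{y:T(x,y)\le t\}$, with $\sup\emptyset=0$. Under $\mathcal M_k$, the BH method on the $T(P_j)$ at level $a$ has*

$$\mathrm{FDR}\le\pi_0\int w(x)\,dx,\qquad w(x)=\max_{1\le r\le d}\frac dr\,\kappa\Big(x,\frac{ar}d\Big).$$

*Proof.* We use the following known fact (Blanchard and Roquain, 2008; Ramdas et al., 2019, Lemma 1). If $P$ is PRDS, $j$ is null and $f\ge0$ is nonincreasing, then $\mathbb E[1\{P_j\le f(P)\}/f(P)]\le1$, with $0/0=0$.

Condition on all vectors except $P^{(k)}$. Then $R$ is a nonincreasing function of $P^{(k)}$, and rejection of $H_j$ implies $P_j^{(k)}\le w(P_j^{(-k)})R/d$. So a null $j$ contributes at most $w(P_j^{(-k)})/d$ to the conditional FDR. Take expectations and sum over the nulls. ∎

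The second lemma is in the spirit of the extremal laws of Hommel (1983) and Guo and Rao (2008).

**Lemma S2.** *Let $\mathcal D\subset[0,1]^m$ and $\eta:\mathcal D\to(0,1]$ be Borel, and put $I=\int_{\mathcal D}dx/\eta(x)$. There are $Z_1,\dots,Z_d$, each uniform on $[0,1]^m$, and a label $\xi$ that lies in $\mathcal D$ with probability $\min(1,I)$, such that the following holds. Given $\xi=x\in\mathcal D$, the events $\{Z_j=x\}$ are independent, each with probability $\eta(x)$.*

*Proof.* Shrink $\mathcal D$ to make $I=1$ if $I>1$. Give $\xi$ density $1/\eta$ on $\mathcal D$, and a dummy value with probability $1-I$. Given $\xi=x\in\mathcal D$, set each $Z_j=x$ independently with probability $\eta(x)$. Draw every $Z_j$ not so assigned uniformly from the complement of $\mathcal D$. Then $Z_j$ has density one on $\mathcal D$ and constant density off it, so it is uniform. ∎

We also use the following observation. If $N\ge td/a>0$ statistics are at most $t$, then $T_{(N)}\le aN/d$, so the BH method at level $a$ rejects them all. Chebyshev's inequality then gives:

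**(F)** If $d$ independent events each have probability at least $(1+\delta)t/a$, and the $j$th implies $T(P_j)\le t$, then the BH method at level $a$ makes a rejection with probability at least $1-(1+\delta)a/(\delta^2td)$.

### S2. Proof of Theorem 1

Let $e_m(s)=\sum_{i=0}^ms^i/i!$, so that $Q(s)=e^{-s}e_{K-1}(s)$. The function

$$h(s)=\frac{e_{K-2}(s)}{e_{K-1}(s)}=1-\frac{s^{K-1}}{(K-1)!\,e_{K-1}(s)}$$

is decreasing, and it is the derivative of $\log e_{K-1}$.

(i) Fix $k$ and a level $a$, and put $s_-=s(a)$ and $s_+=s(a/d)$. For uniform $x$, the variable $v=-\sum_i\log x_i$ has density $e^{-v}v^{K-2}/(K-2)!$. Since $\kappa(x,Q(s))=\min(1,e^{v-s})$,

$$\frac{w(x)}a\le\max_{s_-\le s\le s_+}\frac{\min(1,e^{v-s})}{Q(s)} .$$

The ratio on the right increases in $s$ for $s\le v$. For $s\ge v$ it equals $e^v/e_{K-1}(s)$ and decreases. Its maximum is therefore at the point of $[s_-,s_+]$ nearest to $v$. Integrating separately over $v<s_-$, $s_-\le v\le s_+$ and $v>s_+$ gives

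$$\frac1a\int w\le\{1-h(s_-)\}+\int_{s_-}^{s_+}h(v)\,dv+h(s_+)\le1+\log\frac{e_{K-1}(s_+)}{e_{K-1}(s_-)}=:M(a).$$

Because $Q(s_+)=Q(s_-)/d$, we have $M(a)=1+s(a/d)-s(a)-\log d$.

The function $-\log Q$ has derivative $1-h$, so it is increasing and convex. Its inverse $z\mapsto s(e^{-z})$ is therefore concave. It follows that $M(a)\le M(\alpha)=M$ for $a\le\alpha$. Lemma S1 with $a=\alpha/M$ proves (i).

(ii) Since $s(\alpha/d)\sim\log d$, the last display gives $M\sim(K-1)\log\log d$. It also gives the upper bound at $a=b/\log\log d$.

For the lower bound, fix $\delta>0$ and put

$$\eta(x)=(1+\delta)Q(v)/a,\qquad\mathcal D=\{x:(\log d)/d\le\eta(x)\le1\}.$$

Let all nulls be true. Take $P_j^{(-k)}=Z_j$ from Lemma S2, and let $P^{(k)}$ consist of further independent uniforms. This law is in $\mathcal M_k$. Fisher's $p$-value at $(x,y)$ is at most $Q(v)$. Hence (F) shows that the FDR is at least $\{1-o(1)\}\min(1,I)$, where

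$$I=\frac a{1+\delta}\int_{v_-}^{v_+}\frac{v^{K-2}}{(K-2)!\,e_{K-1}(v)}\,dv .$$

The endpoints, which are determined by $\mathcal D$, satisfy $v_-\sim\log\log\log d$ and $v_+\sim\log d$. The integrand is asymptotic to $(K-1)/v$, so $I\to(K-1)b/(1+\delta)$. Let $\delta\downarrow0$. ∎

### S3. Proof of Theorem 2

(i) With $u_k=-\log p_k$, we have $T_0=e^{-|u|}\max(c,\|u\|_\infty)^{K-1}$. This is nonincreasing in each $u_k$, because $c\ge K-1$. Let $\bar p$ have coordinates $\max(p_k,e^{-\ell})$. Then $T(p)=T_0(\bar p)$ is nondecreasing and satisfies $T(x,y)\ge y\,T(x,1)$. In Lemma S1 we therefore have $w(x)\le\alpha/\{L\,T(x,1)\}$.

The map $x_i\mapsto-\log\bar x_i$ sends the measure $dx_i/\bar x_i$ to Lebesgue measure on $[0,\ell]$ plus a unit mass at $\ell$. Split the integral according to whether the largest of the $K-1$ transformed coordinates is at most $c$, lies in $(c,\ell)$, or equals $\ell$. This gives

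$$\int\frac{dx}{T(x,1)}=1+(K-1)\log\frac\ell c+\frac{(\ell+1)^{K-1}-\ell^{K-1}}{\ell^{K-1}}=L .$$

Thus $\int w\le\alpha$ for every $k$.

(ii) For uniform $p$, the sum $s=|u|$ has tail function $Q$ and is independent of $\omega=\|u\|_\infty/|u|$. Given $\omega$, $T_0$ is continuous and strictly decreasing in $s$. So $F_0$ is continuous and $T^*$ is a combination rule.

For small $t$, let $s_t$ be the large solution of $e^{-s}(s\omega)^{K-1}=t$. As $t\downarrow0$,

$$\frac{\mathbb P(T_0\le t\mid\omega)}t=\frac{Q(s_t)}t\to\frac{\omega^{1-K}}{(K-1)!}.$$

Using the same polar coordinates on the unit cube,

$$m_K=\int_{[0,1]^K}\frac{du}{|u|}=\mathbb E\int_0^{1/\omega}\frac{s^{K-2}}{(K-1)!}\,ds=\frac{\mathbb E(\omega^{1-K})}{(K-1)\,(K-1)!}.$$

Fatou's lemma now gives $\liminf_{t\downarrow0}F_0(t)/t\ge(K-1)m_K$.

Let $a_d$ be the stated level. We have $a_d\to0$ and $L\sim(K-1)\log\log d$. Hence, for large $d$ and all $r\le d$, the inequality $T^*(p)\le a_dr/d$ implies $T_0(p)\le\alpha r/(Ld)$. If $\bar p\ne p$, then $T_0(\bar p)\le e^{-\ell}\ell^{K-1}\le\alpha/(Ld)$ for large $d$. Therefore

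$$\{T^*\le a_dr/d\}\subset\{T\le\alpha r/(Ld)\}\qquad(r=1,\dots,d).$$

This proves the inclusion of the rejection sets. It also shows that the function $w$ of Lemma S1 for $T^*$ is at most the one in part (i). ∎

### S4. The geometric lemma and its use

The next decomposition plays the role of a calibration in an isoperimetric problem.

**Lemma S3.** *There are Borel functions $f_1,\dots,f_K\ge0$, defined at the points of $(0,\infty)^K$ with distinct coordinates, such that*

$$\sum_kf_k(u)=\frac1{|u|},\qquad\int_0^\infty f_k(u)\,du_k=\frac{m_K}K,$$

*and $f_k(u)=0$ when $u_k$ is the largest coordinate.*

*Proof.* Let $S_m=U_1+\dots+U_m$. For $z>0$ and $b\ge0$, with $b>0$ if $m=1$, put

$$J_m(z,b)=\mathbb E\frac z{b+zS_m},\qquad G_m(z,b)=\frac{\partial J_m}{\partial z}=\mathbb E\frac b{(b+zS_m)^2}.$$

We need two facts for $m\ge2$. First, differentiating $z^{m-1}J_m(z,b)=\int_{[0,z]^m}(b+|v|)^{-1}dv$ in $z$ gives

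$$mJ_{m-1}(z,b+z)=(m-1)J_m(z,b)+zG_m(z,b).\tag{S1}$$

Second, integrating out $U_m$ shows that, for $0<z'\le z$,

$$G_m(z,b)=\mathbb E\frac b{(b+zS_{m-1})(b+z+zS_{m-1})}\le\mathbb E\frac{b+z}{(b+z+zS_{m-1})^2}\le G_{m-1}(z',b+z).\tag{S2}$$

*Construction.* Let $z_1<\dots<z_K$ be the ordered coordinates of $u$. Put $b_m=\sum_{i>m}z_i$ and $g_m=G_m(z_m,b_m)$. By (S2),

$$0=g_K\le g_{K-1}\le\dots\le g_1=1/|u|.$$

Starting from $\sigma_K=0$, define for $m=K,\dots,1$

$$\phi_m=(g_m-\sigma_m)/m,\qquad\sigma_{m-1}=\sigma_m+\phi_m .$$

If $m\ge2$ and $\sigma_m\le g_m$, then $\sigma_{m-1}\le g_m\le g_{m-1}$. By induction, every $\phi_m$ is nonnegative. Also $\phi_K=0$ and $\sum_m\phi_m=\sigma_0=g_1=1/|u|$. Set $f_k(u)=\phi_m$ when $u_k=z_m$.

*Line integrals.* Fix the coordinates other than $u_k$, with ordered values $v_1<\dots<v_{K-1}$, and put $v_0=0$ and $v_K=\infty$. While $u_k=z$ ranges over $(v_{m-1},v_m)$, it has rank $m$, and $b_m$ and $\sigma_m$ do not depend on $z$. Call these constant values $\tilde b_m$ and $\tilde\sigma_m$. On that interval $f_k=\Psi_m'$, where

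$$\Psi_m(z)=\{J_m(z,\tilde b_m)-z\tilde\sigma_m\}/m .$$

For $m\ge2$ and $z=v_{m-1}$, the recursion gives

$$\tilde b_{m-1}=\tilde b_m+z,\qquad\tilde\sigma_{m-1}=\{(m-1)\tilde\sigma_m+G_m(z,\tilde b_m)\}/m .$$

Substituting these and using (S1), we find $\Psi_{m-1}(v_{m-1})=\Psi_m(v_{m-1})$. The integral of $f_k$ therefore telescopes. Its value is $m_K/K$, because $\Psi_1(0+)=0$ and $\Psi_K\equiv m_K/K$. ∎

Now let $A_\epsilon\subset[0,1]^K$, for $0<\epsilon<1$, be a jointly Borel family of decreasing sets, and fix $\zeta\in(0,1/2)$. Given $k$, call $(\epsilon,y)$ *admissible* for $x$ if

$$(x,y)\in A_\epsilon\cap(0,1-\zeta]^K\quad\text{and}\quad\epsilon/y<\zeta^{K+1}.$$

Let $W_k(x)$ be the supremum of $y/\epsilon$ over admissible pairs, or zero if there are none.

**Lemma S4.** *Suppose that each $W_k$ is measurable with $\int W_k\le B$. If $\epsilon_0\le\zeta^{4K+4}$, then*

$$\int_0^{\epsilon_0}\frac{\mathrm{vol}(A_\epsilon)}{\epsilon^2\log(1/\epsilon)}\,d\epsilon\le\frac{(1+\zeta)m_KB+\rho(\epsilon_0)}{(1-\zeta)^K},$$

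*where the function $\rho$ depends only on $K$ and $\zeta$, and $\rho(\epsilon_0)\to0$ as $\epsilon_0\downarrow0$.*

*Proof.* Let $A_\epsilon'$ be the part of $A_\epsilon\cap(0,1-\zeta]^K$ on which $\prod p_i\ge\epsilon^{1+\zeta}$. Since $(1-\zeta)A_\epsilon\subset A_\epsilon$,

$$\mathrm{vol}(A'_\epsilon)\ge(1-\zeta)^K\mathrm{vol}(A_\epsilon)-Q\{(1+\zeta)\log(1/\epsilon)\}.\tag{S3}$$

Put $F(p)=\int_0^{\epsilon_0}1\{p\in A'_\epsilon\}\epsilon^{-2}d\epsilon$. Suppose that $y=p_k$ is not the smallest coordinate of $p$, and that $p\in A_\epsilon'$ with $\epsilon<\epsilon_0$. Then $y^2\ge\prod p_i\ge\epsilon^{1+\zeta}$, so $\epsilon/y\le\epsilon^{1/4}<\zeta^{K+1}$. Thus $(\epsilon,y)$ is admissible for $x$, and $1/\epsilon\le W_k(x)/y$. With $u_i=-\log p_i$, it follows that $F(p)\le W_k(x)/y$ wherever $f_k(u)>0$.

Lemma S3 now yields

$$\int\frac{F(p)}{|u|}\,dp=\sum_k\int f_k(u)F(p)\,dp\le\sum_k\int W_k(x)\Big\{\int_0^1f_k(u)\frac{dy}y\Big\}dx\le m_KB .$$

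On $A'_\epsilon$ we have $|u|\le(1+\zeta)\log(1/\epsilon)$. By Fubini's theorem, the left side is therefore at least

$$\int_0^{\epsilon_0}\frac{\mathrm{vol}(A'_\epsilon)}{(1+\zeta)\epsilon^2\log(1/\epsilon)}\,d\epsilon .$$

Combining this with (S3) gives the claim, with

$$\rho(\epsilon_0)=\int_0^{\epsilon_0}\frac{Q\{(1+\zeta)\log(1/\epsilon)\}}{\epsilon^2\log(1/\epsilon)}\,d\epsilon .$$

The last integrand is $O\{\epsilon^{\zeta-1}\log^{K-2}(1/\epsilon)\}$, which is integrable at zero. ∎

In both applications below, $A_\epsilon$ is the set where a Borel function of $(\epsilon,p)$ exceeds $\gamma$. That function is a polynomial in $\epsilon$ and is nonincreasing in $p$. The supremum defining $W_k$ may then be restricted to rational pairs, so $W_k$ is Borel. By monotone convergence, to prove $\int W_k\le B$ it suffices to prove

$$I=\int_{\mathcal D}\frac{dx}{\eta(x)}\le B,\qquad\eta(x)=\frac{\epsilon(x)}{y(x)},\tag{S4}$$

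for every finitely valued Borel choice of admissible pairs $(\epsilon(x),y(x))$ on a Borel set $\mathcal D$.

### S5. Proof of Theorem 3

(i) Fix $\gamma\in(\alpha,1)$. Define $\psi_1$ as $\psi$ was defined, but with the uniform law in (2) replaced by the point mass at $(1,\dots,1)$. Put $A_\epsilon=\{p:\psi_1(\epsilon,p)>\gamma\}$.

Given a choice as in (S4), let all nulls be true. Take $P_j^{(-k)}=Z_j$ from Lemma S2, and let $P^{(k)}$ consist of further independent uniforms. Given $\xi=x\in\mathcal D$, the events $\{Z_j=x,\ P_j^{(k)}\le y(x)\}$ are independent with probability $\epsilon(x)$. By monotonicity, a rejection has conditional probability at least $\psi_1\{\epsilon(x),(x,y(x))\}>\gamma$. Hence $\gamma\min(1,I)\le\alpha$, and (S4) holds with $B=\alpha/\gamma$.

Fix $\delta>0$. By (F), for large $d$ and all $\epsilon\ge(\log d)/d$, the set $A_\epsilon$ contains $\{T_d\le a_d\epsilon/(1+\delta)\}$, whose volume is $a_d\epsilon/(1+\delta)$. Lemma S4 gives

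$$\frac{a_d}{1+\delta}\Big\{\log\log\frac d{\log d}-\log\log\frac1{\epsilon_0}\Big\}\le\frac{(1+\zeta)m_K\alpha/\gamma+\rho(\epsilon_0)}{(1-\zeta)^K}.$$

Let $d\to\infty$, then $\epsilon_0\downarrow0$, and finally $\delta,\zeta\downarrow0$ and $\gamma\uparrow1$.

(ii) We may restrict attention to those $d$ with $a_d\ge\alpha/\log\log d$. Put $t_1=1/\log d$ and $t_{i+1}=t_i^{2K}$, and keep the $N$ terms that are at least $d^{-1/2}$. Then $N\sim(\log\log d)/\log(2K)$, and the intervals $(t_i^2,t_i^{1/K}]$ are disjoint.

The set $\{T_d\le t_i\}$ is decreasing and has volume $t_i$. So each of its points has a coordinate at most $t_i^{1/K}$. Let $g_{ik}(z)$ be the volume of its section at $p_k=z$, and put

$$\mathcal D_{ik}=\{z\in(t_i^2,t_i^{1/K}]:g_{ik}(z)\ge2t_i/a_d\}.$$

Uniformly in $i$,

$$\sum_k\int_{\mathcal D_{ik}}g_{ik}\ge t_i-Kt_i^2-2Kt_i^{1+1/K}/a_d=\{1-o(1)\}t_i .$$

For each $k$, generate $P^{(k)}$ by Lemma S2, with $m=1$, $\mathcal D=\bigcup_i\mathcal D_{ik}$ and $\eta=2t_i/(a_dg_{ik})$ on $\mathcal D_{ik}$. Let all the other $p$-values be independent uniforms. The resulting integrals $I_k$ satisfy $\sum_kI_k\ge\{1-o(1)\}Na_d/2$.

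Given $\xi=z\in\mathcal D_{ik}$, the events $\{P_j^{(k)}=z,\ T_d(P_j)\le t_i\}$ are independent with probability $2t_i/a_d$. By (F), a rejection occurs with conditional probability $1-o(1)$, uniformly in $z$. Hence $I_k\le\alpha+o(1)$ for each $k$, and the bound follows. ∎

### S6. Proof of Theorem 4

Put $A_\epsilon=\{p:\psi(\epsilon,p)>\gamma\}$, and take $\zeta\in(0,1/2)$ with $(1-\zeta)^2\gamma>\alpha$. We prove (S4) with

$$B=\frac{\alpha}{(1-\zeta)^2\gamma-\alpha}.$$

The construction must now reproduce the uniform background in (2). For this we use a small fraction of very weak false nulls.

*Step 1: the well-behaved vector.* Declare each hypothesis false independently with probability $\zeta$. Given these labels, draw the $P_j^{(k)}$ independently, uniformly on $[0,1]$ for true nulls and on $[0,1-\zeta]$ for false ones. Their marginal density is

$$f(v)=\begin{cases}1+\zeta^2/(1-\zeta),&v\le1-\zeta,\\1-\zeta,&v>1-\zeta.\end{cases}$$

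The other vectors will be independent of the labels and of $P^{(k)}$. Given all the $p$-values, hypothesis $j$ is therefore true with probability $(1-\zeta)/f(P_j^{(k)})\ge(1-\zeta)^2$. Thus

$$\mathbb E\{V/\max(R,1)\}\ge(1-\zeta)^2\,\mathbb P(R\ge1).\tag{S5}$$

*Step 2: the other vectors.* Let $\mathsf U$ be the uniform law on $[0,1]^{K-1}$. Let $\mathsf U_C$ be the uniform law on the corner $C=(1-\zeta,1]^{K-1}$, whose volume is $q=\zeta^{K-1}$. Admissibility gives $\eta(x)/q<\zeta^2$, so

$$\mu_x=\mathsf U-\eta(x)\mathsf U_C+\eta(x)\delta_x$$

is a probability measure. Put $\theta=1/(1+I)$. Let $\xi$ have density $\theta/\eta$ on $\mathcal D$, and take a dummy value with the remaining probability $\theta$. Given $\xi=x\in\mathcal D$, draw the $P_j^{(-k)}$ independently from $\mu_x$.

These cases contribute to the law of $P_j^{(-k)}$ a measure of total mass $\theta I$, with density at most $\theta I+\theta=1$. In the dummy case, draw from the normalized difference between $\mathsf U$ and that measure. Each $P_j^{(-k)}$ is then uniform. For every realization of the true and false labels, the joint law is in $\mathcal M_k$. So the left side of (S5) is at most $\alpha$.

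*Step 3: comparison with* (2). Fix $x\in\mathcal D$, and abbreviate $y=y(x)$, $\eta=\eta(x)$ and $\epsilon=\eta y$. Given $\xi=x$, the $P_j$ are independent with law $\mu_x\otimes f$. We transform this law into (2), with $p=(x,y)$, by three moves, none of which decreases any coordinate.

(a) The line $\{x\}\times[0,1]$ carries density $\eta f$. Move the part with density $\eta1_{[0,y]}$, which has mass $\epsilon$, to the point $(x,y)$. Spread the rest of the line uniformly over $C$, keeping the last coordinate fixed. This is an upward move because $x\in[0,1-\zeta]^{K-1}$. Apart from the atom, the density at $(z,v)$ is now

$$f(v)-(\eta/q)\,1\{z\in C,\ v\le y\}.$$

(b) For fixed $z$, this density is at least one on $[0,1-\zeta]$ and is constant on $(1-\zeta,1]$. Its mean over $v$ is $1-(\epsilon/q)1\{z\in C\}\le1$. Move the excess over this mean from the first interval to the second, making the density constant in $v$. The continuous part becomes $(\mathsf U-\epsilon\mathsf U_C)\otimes\mathrm{Unif}[0,1]$.

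(c) Since $\epsilon+\epsilon/q\le1$, the first factor contains $\epsilon\mathsf U$. Move that part to $\epsilon\mathsf U_C$ by the map $z_i\mapsto1-\zeta+\zeta z_i$. The first factor becomes $(1-\epsilon)\mathsf U$, as required.

Apply these moves independently to each $P_j$. Monotonicity gives $\mathbb P(R\ge1\mid\xi=x)\ge\psi\{\epsilon,(x,y)\}>\gamma$.

*Step 4: conclusion.* By (S5), $(1-\zeta)^2\gamma\,I/(1+I)\le\alpha$, which is (S4) with the stated $B$. Since $\mathrm{vol}(A_\epsilon)=\epsilon\lambda(\epsilon)$, Lemma S4 gives (3) on choosing first $\zeta$ and then $\epsilon_0$ small.

For large $d$, the range $[(\log d)/d,\,1/\log d]$ lies in $(0,\epsilon_0)$. The integral of $1/\{\epsilon\log(1/\epsilon)\}$ over it is asymptotic to $\log\log d$. This gives the upper bound on $\lambda_*$.

Finally, by (F), the BH method on $T^*$ at level $a$ has $\lambda(\epsilon)\ge a/(1+\delta)$ for all $\epsilon\ge(\log d)/d$ and all large $d$. The claim for Method 2 follows from Theorem 2(ii). ∎
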